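\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,tikz}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ps}{\textsc{pspace}}
\newcommand{\UIF}{\text{\textsc{uif}}}
\newcommand{\UIR}{\text{\textsc{uir}}}

\begin{document}

\title{Undirected Geography with Free Deletion Is PSPACE-Complete One Edge Away from Bipartite}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Undirected Geography, two players alternately push a token along the edges of a graph, and each vertex that the token leaves is removed. Fox and Geissler introduced a variant with \emph{free deletion}, where the mover may remove any neighbor of the token's new location, and they proved that this freedom never changes the winner on a bipartite graph. We ask how far from bipartite a graph must be before the variant becomes hard. The answer is one edge: the game is \ps-complete on graphs of maximum degree $3$ that become bipartite when a single edge is removed. In particular, this settles the complexity of the game on general graphs, which Fox and Geissler left open. The same construction shows that their variant with stacked vertices is \ps-complete when just two vertices have height above $1$, whereas it is in \textsc{p} when just one does.
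\end{abstract}

\section{Introduction}

The game \textsc{Geography} is played with one token on a directed graph. A turn consists of advancing the token along an arc and removing the vertex it came from, and whoever has no move is the loser. Deciding the winner is \ps-complete~\cite{schaefer,ls}. On an undirected graph, however, the winner can be read off from the maximum matchings, and so can be found in polynomial time~\cite{fsu}.

With the board game \textit{Santorini} in mind, Fox and Geissler~\cite{fg} proposed several changes to these rules. Two of them concern us, both applied to the undirected game.
\begin{description}
\item[Free Deletion:] After moving the token to a vertex $w$, the player removes a neighbor of $w$ of their choice. It need not be the vertex just vacated.
\item[Stacked Vertices:] Vertices carry positive integer heights. Leaving a vertex lowers it by $1$, and a vertex disappears on reaching height $0$. The token may leave a vertex of height $k$ only for a neighbor of height at least $k-1$. We call a vertex \emph{stacked} if its height exceeds $1$.
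\end{description}
As in~\cite{fg}, we write $\UIR$ for the ordinary undirected game, $\UIF$ for the game with free deletion, and $\UIR_k$ for the game with heights at most $k$ and without free deletion.

Fox and Geissler showed that $\UIF$ and $\UIR$ have the same winner on every bipartite graph, and they found a five-vertex graph on which the winners differ. They left open the complexity of $\UIF$ on general graphs, making it the only one of their eight unstacked games that was not classified. They also showed that $\UIR_2$ is in \textsc{p} and that $\UIR_4$ is \ps-complete. Tennenhouse and Yoshiwatari~\cite{ty} recently proved that $\UIR_3$ is \ps-complete.

We ask whether the two polynomial algorithms tolerate a few exceptions. Is $\UIF$ easy on a bipartite graph with a bounded number of extra edges? Is $\UIR_3$ easy when a bounded number of vertices are stacked? One might expect so, since the matching strategy can then fail in only a few places, and since the reductions for stacking in~\cite{fg,ty} spend stacked vertices on every vertex or arc of a \textsc{Geography} instance.

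Unless \textsc{p}$\,=\,$\ps, both answers are no, and we find the exact thresholds. One extra edge makes $\UIF$ \ps-complete (Theorem~\ref{thm:edge}). Two stacked vertices make $\UIR_3$ \ps-complete (Theorem~\ref{thm:two}), while positions with one can be solved in polynomial time (Proposition~\ref{prop:one}).

These two constructions need not be planar. If the number of exceptions is not bounded, separate reductions give hardness on planar graphs. Theorem~\ref{thm:planar} does this for $\UIF$, even on induced subgraphs of the grid with diagonal adjacencies, a setting suggested in~\cite{fg}. Theorem~\ref{thm:stackplanar} shows that $\UIR_3$ is hard on graphs that are at once planar, bipartite, and of maximum degree $3$, improving the degree bound of $4$ for planar bipartite graphs in~\cite{ty}. Table~\ref{t:summary} sets these results beside the earlier ones.

\begin{table}[ht]
\centering\small
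\begin{tabular}{|c|l|c|c|}\hline
\textbf{Game} & \textbf{Restriction} & \textbf{Complexity} & \textbf{Source}\\\hline\hline
$\UIF$ & bipartite & In \textsc{p} & \cite{fg}\\\hline
$\UIF$ & bipartite plus one edge, degree $\le3$ & \ps-complete & Theorem~\ref{thm:edge}\\\hline
$\UIF$ & planar, degree $\le3$, induced in king's grid & \ps-complete & Theorem~\ref{thm:planar}\\\hline
$\UIR_2$ & none & In \textsc{p} & \cite{fsu,fg}\\\hline
$\UIR_k$ & at most one stacked vertex & In \textsc{p} & Proposition~\ref{prop:one}\\\hline
$\UIR_3$ & two stacked vertices, degree $\le4$ & \ps-complete & Theorem~\ref{thm:two}\\\hline
$\UIR_4$ & bipartite, degree $\le3$ & \ps-complete & \cite{fg}\\\hline
$\UIR_3$ & planar, degree $\le3$ & \ps-complete & \cite{ty}\\\hline
$\UIR_3$ & planar, bipartite, degree $\le4$ & \ps-complete & \cite{ty}\\\hline
$\UIR_3$ & planar, bipartite, degree $\le3$ & \ps-complete & Theorem~\ref{thm:stackplanar}\\\hline
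\end{tabular}
\caption{Known and new complexities}
\label{t:summary}
\end{table}

The closest precedent for Theorem~\ref{thm:edge} is the theorem of Burke, Ferland, and Teng~\cite{bft} that $\UIR$ becomes \ps-complete when the players share a single pass. Their pass can be used anywhere, and the threat of it enforces a direction on each of many gadgets. In our construction free deletion also supplies something like a pass, but at only one vertex. We use it to make a single test of whether an alternating path still exists, and we encode a whole formula in that test. Our chain of variable gadgets descends from~\cite{schaefer,ls}, and the gadget that makes the test is adapted from the five-vertex example in~\cite{fg}. The planar reductions use the established method of replacing each arc by a one-way gadget~\cite{rs,bft,ty}. Following~\cite{ty}, we call such a gadget a \emph{diode}.

Section~\ref{s:prelim} gathers the tools. Free deletion is treated in Section~\ref{s:free} and stacking in Section~\ref{s:stack}, with the threshold theorem coming first in each.

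\section{Preliminaries}\label{s:prelim}

\subsection{Notation and Conventions}

The players are Left (she), who starts, and Right (he). In arguments that apply to either player, we call them X and Y. An N-position is one that the player about to move can win, and any other position is a P-position. Only the component containing the token matters, so we sometimes ignore the others.

As in~\cite{fg}, the $\UIF$ move that takes the token from $v$ to $w$ and deletes $u$ is written $(v,w,u)$. It is \emph{regular} when $u=v$ and \emph{irregular} otherwise. The \emph{king's grid} is the graph on $\mathbb{Z}^2$ in which distinct points are adjacent when they differ by at most $1$ in each coordinate.

\subsection{Quantified Boolean Formulas}\label{ss:qbf}

It is \ps-complete to decide the truth of a formula
\[
Q=\exists x_1\forall x_2\cdots\exists x_{n-1}\forall x_n\; c_1\wedge\cdots\wedge c_m,
\]
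where each clause $c_j=\ell_{j1}\vee\ell_{j2}\vee\ell_{j3}$ has three literals~\cite{sm}. We view $Q$ as a game in which Left sets the existential variables, Right sets the universal ones, and Left tries to satisfy every clause.

We use an equivalent formula $Q'$. Append existential variables $y_{11},y_{12},y_{13},\ldots,y_{m3}$ to the end of the prefix, in lexicographic order, and replace $c_j$ by the four clauses
\[
y_{j1}\vee y_{j2}\vee y_{j3}\qquad\text{and}\qquad \ell_{jk}\vee\bar y_{jk}\quad(k=1,2,3).
\]
Given values for the $x_i$, these four clauses can be satisfied exactly when $c_j$ is true. Hence $Q'$ and $Q$ have the same truth value. We speak of \emph{$x$-literals} and \emph{$y$-literals} according to the variable involved.

\subsection{Simple Propositions}

The first proposition lists the results on games that we quote. Numbers in references to~\cite{fg} are those of its arXiv version.

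\begin{prop}\label{prop:known}\leavevmode
\begin{enumerate}
\item[(a)] A position of $\UIR$ is an N-position if and only if every maximum matching covers the token's vertex~\cite{fsu}.
\item[(b)] The same criterion holds for $\UIF$ on bipartite graphs, and the winner needs only regular moves~\cite[Theorem~5]{fg}.
\item[(c)] A position of $\UIR_2$ has the same winner as the position of $\UIR$ obtained by replacing each vertex of height $2$ with two nonadjacent copies. Copies of adjacent vertices are adjacent, and the token is put on a copy of its vertex~\cite[Proposition~4 and its proof]{fg}.
\item[(d)] The games $\UIF$ and $\UIR_k$, for fixed $k$, are in \ps~\cite[Proposition~1]{fg}.
\item[(e)] \textsc{Geography} is \ps-complete on planar bipartite directed graphs of total degree at most $3$~\cite{ls}.
\end{enumerate}
\end{prop}

Because of (d), our theorems require only hardness proofs. We often use the consequence of (b) that a $\UIF$ position on a bipartite graph with a perfect matching is an N-position.

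\begin{prop}\label{prop:one}
For every $k$, the game $\UIR_k$ is in \textsc{p} on positions with at most one stacked vertex.
\end{prop}
\begin{proof}
By Proposition~\ref{prop:known}(a) and (c), we may assume that there is a stacked vertex $z$ of height at least $3$. No move from $z$ is legal. If the token is on $z$, the game is over. Otherwise, moving to $z$ wins immediately. The winner is therefore unchanged if we delete $z$ and attach a new leaf to each of its neighbors, and this produces a position of $\UIR$.
\end{proof}

Next we show that subdividing edges neutralizes free deletion. Call an irregular move $(v,w,u)$ \emph{careless} if $v$ has degree $1$. Such a move loses to the reply $(w,v,w)$, which isolates the token. \emph{We therefore assume throughout that nobody moves carelessly.}

A \emph{corridor} from $v$ to $w$ is a path $v,d_1,\ldots,d_{2r},w$ with $r\ge1$ in which every $d_i$ has degree $2$. A \emph{stub} at $v$ is a path $v,d_1,\ldots,d_{2r}$ with $r\ge 1$ in which $d_{2r}$ has degree $1$ and the other $d_i$ have degree $2$. Deleting one end of a corridor turns it into a stub at the other end.

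\begin{prop}\label{prop:corridor}
Suppose that in $\UIF$, player X moves from $v$ into a corridor or stub.
\begin{enumerate}
\item[(a)] If the move is irregular, then after Y's reply exactly $d_1$ and $d_2$ have been deleted, and X is again to move from $v$. We say that X \emph{discards} the corridor or stub.
\item[(b)] If the move is regular and enters a stub, X loses.
\item[(c)] If the move is regular and enters a corridor to $w$, then forced play deletes exactly $v$ and the $d_i$, and leaves Y to move from $w$. We say that X \emph{crosses} to $w$.
\end{enumerate}
\end{prop}
\begin{proof}
After X's move, $d_1$ has degree $1$. In (a), X has played $(v,d_1,d_2)$, and the only reply that is not careless is $(d_1,v,d_1)$. In (b) and (c), each $d_i$ has degree at most $1$ when the token is on it, so the following moves are forced and regular. It is Y who moves to $d_{2r}$. Then X has no move in a stub, and moves to $w$ in a corridor.
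\end{proof}

In particular, a player whose only moves lead into stubs loses.

\section{Undirected Geography with Free Deletion}\label{s:free}

\subsection{Complexity of UIF One Edge Away from Bipartite}\label{ss:edge}

\begin{theorem}\label{thm:edge}
The game $\UIF$ is \ps-complete on graphs that have maximum degree at most $3$, have a perfect matching, and become bipartite when a single edge is removed.
\end{theorem}

The first player always wins $\UIR$ on a graph with a perfect matching. So on these graphs it is \ps-complete to decide whether free deletion changes the winner.

Most of the proof concerns the ordinary game on a bipartite graph that we call the \emph{core}. To describe it, we first turn the formula $Q'$ of Section~\ref{ss:qbf} into an acyclic directed graph $W$. Start with one node for each literal (two per variable) and four nodes $s,t,e,f$. Add these arcs:
\begin{itemize}
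\item $s\to\ell$ for each $x$-literal $\ell$;
\item $\ell_{jk}\to\bar y_{jk}\to t$ for all $j$ and $k$;
\item $s\to y_{j1}\to y_{j2}\to y_{j3}\to t$ for all $j$;
\item $s\to f\to t$ and $s\to e$.
\end{itemize}
To lower the degrees, replace the arcs leaving $s$ by a binary tree directed from $s$ to their heads. Do the same for the arcs leaving each $x$-literal, if there are any. Replace the arcs entering $t$ by a binary tree directed from their tails to $t$. In each tree, let the root have just one child. We call $s$ and the new nodes of its tree \emph{source nodes}, $t$ and the new nodes of its tree \emph{sink nodes}, and the other new nodes \emph{relay nodes}.

The directed paths from $s$ to $t$ in $W$ are now as follows. One consists of source nodes, $f$, and sink nodes. The others correspond to the clauses of $Q'$, and the path of a clause consists of its literals together with source, relay, and sink nodes.

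The core $C$ has parts $A$ and $B$ and is built as follows.
\begin{itemize}
\item Each node $w$ of $W$ gives two adjacent vertices $w^-\in B$ and $w^+\in A$, called the \emph{pair} of $w$. Each arc $v\to w$ gives an edge $v^+w^-$.
\item Each variable gets two more vertices, a \emph{top} and a \emph{bottom}, which complete the pairs of its two literals to a hexagon called its \emph{variable gadget} (Figure~\ref{fig:var}).
\begin{itemize}
\item For an existential variable, the top is in $A$, the bottom is in $B$, and the side of a literal $\ell$ reads top, $\ell^-$, $\ell^+$, bottom.
\item For a universal variable, the top is in $B$, the bottom is in $A$, and the side of $\ell$ reads top, $\ell^+$, $\ell^-$, bottom.
\end{itemize}
\item Arrange in order the gadgets of $x_1,\ldots,x_n$, the pair of $f$, the gadgets of $y_{11},\ldots,y_{m3}$, and the pair of $e$. Regard $f^-,e^-$ as tops and $f^+,e^+$ as bottoms. Join each bottom to the next top, by an edge if they lie in different parts and by a path through one new vertex otherwise. We call the result the \emph{chain}.
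\item The token begins on the top of the $x_1$ gadget, which we call the \emph{start}.
\end{itemize}
The core has maximum degree $3$. Its three \emph{ports} are $s^-$, $t^+$, and $e^+$, and each has degree~$1$. While the token stays in the core, Left moves from $A$ and Right moves from $B$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,v/.style={draw,circle,minimum size=26pt,inner sep=0pt}]
\foreach \x/\p/\q/\lab in {0/-/+/existential,6/+/-/universal}{
\begin{scope}[xshift=\x cm]
\node[v] (T) at (0,0) {\small top};
\node[v] (a) at (-1.5,-0.9) {$\ell^{\p}$};
\node[v] (b) at (-1.5,-2.3) {$\ell^{\q}$};
\node[v] (c) at (1.5,-0.9) {$\bar\ell^{\p}$};
\node[v] (d) at (1.5,-2.3) {$\bar\ell^{\q}$};
\node[v] (E) at (0,-3.2) {\small bot};
\node at (0,-1.6) {\small\lab};
\draw (T)--(a)--(b)--(E)--(d)--(c)--(T);
\end{scope}}
\end{tikzpicture}
\caption{Variable gadgets. Arcs of $W$ arrive at vertices marked $-$ and depart from vertices marked $+$.}
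\label{fig:var}
\end{figure}

The idea is that a trip down the chain deletes the true literals. This cuts every path from $s$ to $t$ exactly when every clause is satisfied. The next lemma makes this precise and accounts for all other ways to play.

\begin{lemma}\label{lem:core}
Let $C$ be an induced subgraph of a larger graph in which only the ports have neighbors outside $C$. Suppose that play begins at the start and follows the rules of $\UIR$ through the first move out of $C$. Let $K$ be what remains of $C$ just after that move.

If $Q$ is true, Left can ensure that Right runs out of moves in $C$ or that one of the following happens.
\begin{description}
\item[(T1)] Left moves out from $e^+$. The graph $K$ contains $s^-$ and $t^+$ and has a perfect matching, but $K-\{s^-,t^+\}$ has none.
\item[(T2)] Right moves out from $s^-$. The graph $K$ contains $e^+$, and $K-e^+$ has a perfect matching.
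\end{description}
If $Q$ is false, Right can ensure that Left runs out of moves in $C$ or that the following happens.
\begin{description}
\item[(F)] Left moves out from $e^+$ or $t^+$. If $\pi$ is the other of these two ports, then $K$ contains $s^-$ and $\pi$, and $K-\{s^-,\pi\}$ has a perfect matching.
\end{description}
\end{lemma}

\begin{proof}
An assignment $\varphi$ to the variables of $Q'$ determines a \emph{route}: the path down the chain from the start to $e^+$ that takes the side of the true literal in every gadget. Both ends of the route lie in $A$. The vertices off the route form the pairs of the false literals and of the source, relay, and sink nodes. Let $M_\varphi$ consist of these pairs and the second, fourth, \ldots\ edges of the route. Let $M'_\varphi$ consist of these pairs and the first, third, \ldots\ edges of the route. Then $M_\varphi$ is a matching that misses only the start, and $M'_\varphi$ is a matching that misses only $e^+$.

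\medskip\noindent\emph{Suppose that $Q$ is true.} Left moves from the tops of the existential gadgets and Right from the tops of the universal ones. For as long as Right keeps to a route, Left does too, choosing sides according to a winning strategy for $Q'$.

\begin{description}
\item[Right keeps to a route:] The token reaches $e^+$ along the route of a satisfying assignment, and Left moves out. (If $e^+$ has no outside neighbor, play ends with $K$ as described here once $e^+$ is removed; in our applications every port has an outside neighbor, and we assume this from now on.) The graph $K$ consists of the pairs off the route, so it contains $s^-$ and $t^+$ and has a perfect matching.

Suppose that $K-\{s^-,t^+\}$ also has one. It matches $s^+$ to some $w_1^-$ with $s\to w_1$. Unless $w_1=t$, it then matches $w_1^+$ to some $w_2^-$ with $w_1\to w_2$, and so on. Since $W$ is acyclic, this yields a path from $s$ to $t$ all of whose pairs lie in $K$. But every such path contains $f$ or a true literal, a contradiction. So (T1) holds.

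\item[Right deviates:] Say that he first does so when moving from $v\in B$. Call a variable gadget \emph{finished} if the token has reached its bottom by then. Let $U$ consist of the source nodes, the false literals of finished gadgets, and, if $f^+$ has been visited, the relay nodes. We claim:
\begin{quote}
$(*)$ If $w\in U$ or $w^-=v$, and if $p\to w$ is an arc of $W$ with $p^+$ undeleted, then $p\in U$.
\end{quote}
Since $w$ is not a sink node, $p$ is a source node, a relay node, or a literal. Source nodes are in $U$. If $p$ is a relay node or an $x$-literal, then $w$ is a relay node or a $y$-literal, so $f^+$ has been visited. Thus all relay nodes are in $U$ and all $x$-gadgets are finished. If $p$ is a $y$-literal, then $w$ belongs to the next gadget, so the gadget of $p$ is finished. An undeleted literal of a finished gadget is false, which proves $(*)$.

A deviation is possible only if $v$ has the form $w^-$ or is the bottom of an existential gadget. In the first case Right has moved backward along an arc of $W$. In the second he has moved up the false side of a finished gadget. Either way, he has moved to $p^+$ for some $p\in U$.

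From now on Left answers each such move by going to $p^-$. If $p$ is a literal, then the top or bottom adjacent to $p^-$ is a visited vertex of $A$, and so has been deleted. By $(*)$, Right's next move within $C$ is again to the $+$ vertex of a node in $U$. Hence he eventually runs out of moves or leaves from $s^-$.

In the latter case, let $\varphi$ extend the choices made before the deviation. The deleted vertices form the initial segment of its route ending at $v$, together with some pairs off that route. This set is a union of edges of $M'_\varphi$, and the other edges of $M'_\varphi$ show that (T2) holds.
\end{description}

\noindent\emph{Suppose that $Q$ is false.} In an existential gadget, $M_\varphi$ contains the pairs of both literals. So $M_\varphi$ depends only on the universal variables, and changing one of these changes $M_\varphi$ only inside its hexagon.

Right maintains an assignment $\varphi$, initially arbitrary, and always moves along $M_\varphi$. Whenever the token reaches the top of a universal gadget having followed a route so far, he first resets that variable according to a winning strategy for $Q$, given the sides taken so far. No vertex of that hexagon has yet been deleted, so all his earlier moves also lie in the new matching. Thus the entire play is consistent with the final matching, which we call $M$. Right always has a reply and never leaves $C$. If Left moves out, she does so from $e^+$ or $t^+$, and $M$ restricts to a perfect matching of $K$.

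Orient the edges of $M$ from $B$ to $A$ and all other edges of $C$ from $A$ to $B$, so that the token follows a directed path. Edges coming from arcs of $W$ keep their directions. The whole chain is directed downward, except for one side of each universal gadget. Consequently, no edge is directed from a later to an earlier zone in the following list:
\begin{description}
\item[$Z_1$:] the pairs of the source nodes;
\item[$Z_2$:] the chain from the start through $f^+$;
\item[$Z_3$:] the pairs of the relay nodes;
\item[$Z_4$:] the rest of the chain;
\item[$Z_5$:] the pairs of the sink nodes.
\end{description}
The token starts in $Z_2$, so it never visits $Z_1$.

It suffices to find a path in $W$ from $s$ to the node of $\pi$ whose pairs are unvisited and belong to $M$. Such a path gives an $M$-alternating path in $K$ from $s^-$ to $\pi$ that begins and ends with edges of $M$. Exchanging matched and unmatched edges along it proves (F). There are three cases.
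\begin{description}
\item[Left leaves from $t^+$:] The only edge directed out of $e^-$ leads to $e^+$, and no edge of $C$ is directed out of $e^+$. So neither vertex was visited, and the path from $s$ to $e$ works.
\item[Left leaves from $e^+$, and $f^-$ was not visited:] Then $f^+$ was not visited either, since it can be entered only from $f^-$. The token never entered $Z_5$, so the path through $f$ works.
\item[Left leaves from $e^+$, and $f^-$ was visited:] The token stayed in $Z_2$ until it reached $f^+$. This zone induces a sequence of hexagons joined by paths, so the token followed a route that far. By Right's strategy, the resulting values of $x_1,\ldots,x_n$ falsify some $c_j$.

From $f^+$ the token went directly to $Z_4$ and stayed there, so $Z_3$ and $Z_5$ are unvisited. All edges within $Z_4$ lead down the chain, so the token met at most one literal of each $y$-variable. Give the $y$-variables values that make all visited literals true. One of the four clauses replacing $c_j$ is then false. The pairs of its literals are unvisited and lie in $M$, so the path of that clause works.\qedhere
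\end{description}
\end{proof}

It remains to attach a gadget that awards (T1) and (T2) to Left and (F) to Right.

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
From $Q$ we build a graph $G$ in polynomial time (see the left of Figure~\ref{fig:uif}).
\begin{itemize}
\item Add to the core a vertex $\alpha$ adjacent to $e^+$ and $t^+$, and a vertex $\beta$ adjacent to $s^-$. Call this graph $\Gamma$. It is bipartite, with $\alpha\in B$ and $\beta\in A$.
\item Subdivide each edge of $\Gamma$ twice, turning it into a corridor.
\item Add vertices $\gamma,u,u'$ and edges $\alpha\gamma$, $\beta\gamma$, $\gamma u$, and $uu'$.
\item Put the token on the start.
\end{itemize}
The graph $G$ has maximum degree $3$, and removing the edge $\beta\gamma$ makes it bipartite.

Subdividing an edge twice does not affect whether a graph has a perfect matching: using the old edge corresponds to using the two outer new edges, and omitting it corresponds to using the middle one. Before subdivision, $M'_\varphi\cup\{e^+\alpha,\beta\gamma,uu'\}$ is a perfect matching for any $\varphi$. So $G$ has one.

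\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,v/.style={draw,circle,minimum size=21pt,inner sep=0pt}]
\node[v] (e) at (0,1.4) {$e^+$};
\node[v] (t) at (0,0.3) {$t^+$};
\node[v] (s) at (0,-0.8) {$s^-$};
\node[v] (al) at (1.6,0.8) {$\alpha$};
\node[v] (be) at (1.6,-0.8) {$\beta$};
\node[v] (ga) at (2.7,0) {$\gamma$};
\node[v] (u) at (3.9,0) {$u$};
\node[v] (uu) at (5.1,0) {$u'$};
\draw[dashed] (e)--(al)--(t) (s)--(be);
\draw (al)--(ga)--(be) (ga)--(u)--(uu);
\begin{scope}[xshift=7.3cm]
\node[v] (a2) at (0,0) {$a$};
\node[v] (p2) at (1.5,0) {$p$};
\node[v] (q2) at (3,0) {$q$};
\node[v] (ga2) at (4.4,0.8) {$\gamma$};
\node[v] (al2) at (4.4,-0.8) {$\alpha$};
\node[v] (b2) at (6.8,-0.8) {$b$};
\node[v] (u2) at (5.6,0.8) {$u$};
\node[v] (uu2) at (6.8,0.8) {$u'$};
\draw[dashed] (a2)--(p2)--(q2)--(ga2) (q2)--(al2)--(b2);
\draw (al2)--(ga2)--(u2)--(uu2);
\end{scope}
\end{tikzpicture}
\caption{The gadget attached to the core in Theorem~\ref{thm:edge} (left) and the diode of Theorem~\ref{thm:planar} (right). Dashed lines are corridors.}
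\label{fig:uif}
\end{figure}

Until the token reaches $\alpha$ or $\beta$, every move from a core vertex enters a corridor or stub. By Proposition~\ref{prop:corridor}, the player at a core vertex $v$ discards some of these, and then either loses or crosses to an undeleted neighbor of $v$ in $\Gamma$, deleting $v$. Discarding never affects a corridor between two vertices of $\Gamma$ that survive this crossing. So this phase is a game of $\UIR$ on $\Gamma$, and the player favored by $Q$ can follow Lemma~\ref{lem:core}.

Suppose that the token reaches $\alpha$ or $\beta$. At that moment the graph consists of $\gamma,u,u'$ and a bipartite graph $H$. The graph $H$ is the subdivision of the subgraph $\Gamma'$ of $\Gamma$ induced by $V(K)\cup\{\alpha,\beta\}$, together with some two-vertex stubs and isolated edges. The two vertices of such a stub or edge must be matched to each other in any perfect matching. So $H$ has a perfect matching if and only if $\Gamma'$ does, and the same holds after deleting $\alpha$ or $\beta$, or both, from each graph.

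\begin{description}
\item[Case (F):] Right is to move from $\alpha$. In $\Gamma'$, the vertices $\alpha$ and $\beta$ are leaves attached to $\pi$ and $s^-$. Hence they are leaves of $H$, and $H$ has a perfect matching $N$. Right plays $(\alpha,\gamma,u)$, which isolates $u'$. Left must move to some $\delta\in\{\alpha,\beta\}$, deleting either $\gamma$ or the neighbor $d$ of $\delta$ in $H$.

If she deletes $\gamma$, the graph becomes $H$. If she deletes $d$, it becomes $H-\{\delta,d\}$ with the path $\gamma,\delta$ hanging from one vertex. This graph is bipartite, and replacing $\delta d$ by $\delta\gamma$ in $N$ gives it a perfect matching. Either way, Right wins by Proposition~\ref{prop:known}(b).

\item[Case (T2):] Left is to move from $\beta$. This vertex is now a leaf attached to $\gamma$, so the graph is bipartite. A perfect matching of $K-e^+$ together with $e^+\alpha$ shows that $H-\beta$ has a perfect matching. Adding $\beta\gamma$ and $uu'$ covers the whole graph, so Left wins.

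\item[Case (T1):] Right is to move from $\alpha$. In $\Gamma'$, the vertices $\alpha$ and $\beta$ are leaves attached to $t^+$ and $s^-$. So $H$ has no perfect matching, while $H-\{\alpha,\beta\}$ has a perfect matching $N$. Let $\alpha,d,d',t^+$ be the remaining corridor at $\alpha$. Necessarily $dd'\in N$.

Right moves to $d$ or $\gamma$ and deletes one of $\alpha,d',\beta,u$. Every odd cycle uses the edge $\beta\gamma$, and therefore passes through $\beta$, $\alpha$, and $d'$. So deleting any of these three leaves a bipartite graph. That graph has a perfect matching:
\[
\begin{array}{ll}
N\cup\{\beta\gamma,uu'\} & \text{if $\alpha$ is deleted,}\\
(N\setminus\{dd'\})\cup\{\alpha d,\beta\gamma,uu'\} & \text{if $d'$ is deleted,}\\
N\cup\{\alpha\gamma,uu'\} & \text{if $\beta$ is deleted.}
\end{array}
\]
Left wins in each case. If Right instead plays $(\alpha,\gamma,u)$, she replies $(\gamma,\alpha,\gamma)$. Now Right is to move from $\alpha$ in the bipartite graph $H$, where $N$ is a maximum matching that misses $\alpha$. Left wins again.
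\end{description}
Thus Left wins on $G$ if and only if $Q$ is true.
\end{proof}

The only irregular move that either winning strategy uses is $(\alpha,\gamma,u)$. The proof therefore also gives hardness when each player is allowed at most one irregular move in the whole game.

\subsection{Complexity of UIF on Planar Graphs}

Subgraphs of the ordinary square grid are bipartite, so $\UIF$ is easy on them. Diagonal adjacencies change this.

\begin{theorem}\label{thm:planar}
The game $\UIF$ is \ps-complete on planar graphs of maximum degree at most $3$, even on those that are induced subgraphs of the king's grid.
\end{theorem}
\begin{proof}
Take a \textsc{Geography} position as in Proposition~\ref{prop:known}(e). Keep its vertices and token, and replace each arc $a\to b$ by the following diode (see the right of Figure~\ref{fig:uif}).
\begin{itemize}
\item There are new vertices $p,q,\alpha,\gamma,u,u'$ and edges $\alpha\gamma$, $\gamma u$, and $uu'$.
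\item Corridors join $a$ to $p$, $p$ to $q$, $q$ to $\gamma$, $q$ to $\alpha$, and $\alpha$ to $b$. Each may have any positive even number of inner vertices.
\end{itemize}
The result is planar, with maximum degree $3$. Note that $\gamma,u,u'$ is a stub. We use Proposition~\ref{prop:corridor} to follow the play after X crosses into a diode for the first time.

\begin{description}
\item[X crosses from $a$ to $p$:] Then Y must cross to $q$. If X crosses to $\alpha$, then Y plays $(\alpha,\gamma,\alpha)$ and X is left with only stubs. So X must cross to $\gamma$, and Y must move to $\alpha$, perhaps after discarding the stub. If Y's move to $\alpha$ is irregular, X wins with $(\alpha,\gamma,\alpha)$. So Y must play $(\gamma,\alpha,\gamma)$. If $b$ has been deleted, X now has at most stubs and loses. Otherwise the corridor to $b$ is intact, and X must cross it.

\item[X crosses from $b$ to $\alpha$:] We show that Y wins. Since $b$ is deleted, the only way out of the diode is to cross from $q$ to $p$. Whenever this is done, the token's component is the same. Call the resulting position $S$.

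If $S$ is a P-position, Y plays $(\alpha,\gamma,\alpha)$. Then X must cross to $q$, and Y crosses to $p$ and wins.

If $S$ is an N-position, Y plays $(\alpha,\gamma,u)$. Let $d$ be the neighbor of $\alpha$ in its corridor to $q$. Then X has three options.
\begin{itemize}
\item X crosses to $q$. Then Y crosses to $\alpha$, where X has no move.
\item X plays $(\gamma,\alpha,d)$. (After a discard this would be careless.) Then Y plays $(\alpha,\gamma,\alpha)$, and X must cross to $q$. What remains of the corridor from $q$ to $\alpha$ is a dead end with an odd number of vertices. Y enters it regularly and makes the last move.
\item X plays $(\gamma,\alpha,\gamma)$, perhaps after a discard. Then Y crosses to $q$, and X must cross to $p$. This leaves Y to move in $S$.
\end{itemize}
\end{description}
So a player at an original vertex $a$ can force the token to any undeleted successor $b$, with $a$ deleted and the opponent to move, and every other course loses. A diode that has been traversed cannot be entered again. Hence the two games have the same winner.

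To place the graph in the king's grid, take all corridors as short as possible and contract each edge $\alpha\gamma$. This gives a simple planar graph of maximum degree at most $4$. Such a graph has a crossing-free drawing along the lines of a square grid of polynomial size, which can be found in polynomial time~\cite{tt}. Enlarge the drawing by a factor of $20$, so that its lattice points induce a subdivision of the graph in the square grid.

Consider a contracted vertex, say at $(0,0)$. Two of its four branches lead to $q$, and these two are interchangeable. After rotating or reflecting coordinates, we may therefore assume that its stub points north and a branch to $q$ points west. Replace the point $(0,-1)$ by $(1,-1)$ and $(1,-2)$, and cut the stub back to two vertices. This restores the edge $\alpha\gamma$, with $\gamma=(0,0)$ and $\alpha=(1,0)$.

The map $(i,j)\mapsto(i+j,i-j)$ embeds the square grid as an induced subgraph of the king's grid. After applying it, only the parities of the corridors may be wrong. Each corridor contains a long diagonal stretch, whose middle reads $(0,0),(1,1),(2,2)$ in suitable coordinates. Replacing $(1,1)$ by $(1,0)$ and $(2,1)$ lengthens the corridor by one and creates no other adjacency. Do this wherever the parity is wrong.
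\end{proof}

\section{Undirected Geography with Stacking}\label{s:stack}

\subsection{Complexity of UIR$_3$ with Two Stacked Vertices}

By Propositions~\ref{prop:known} and~\ref{prop:one}, a position of $\UIR_3$ is easy unless it has a vertex of height $3$ and a second stacked vertex. The smallest remaining case is already hard.

\begin{theorem}\label{thm:two}
The game $\UIR_3$ is \ps-complete on graphs of maximum degree at most $4$ in which one vertex has height $3$, one has height $2$, and all others have height $1$.
\end{theorem}
\begin{proof}
Given $Q$, take the core of Section~\ref{ss:edge} with the token on the start, and add the following.
\begin{itemize}
\item Adjacent vertices $z$ and $h$ of heights $3$ and $2$. No other vertex is stacked.
\item Two leaves attached to $z$.
\item A path $e^+,\varepsilon,z$, where $\varepsilon$ is new.
\item Paths $s^-,\sigma,\sigma',h$ and $t^+,\tau,\tau',h$, whose inner vertices are new.
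\end{itemize}
The vertex $z$ has degree $4$, and all other degrees are at most $3$. The player favored by $Q$ follows Lemma~\ref{lem:core} until the token leaves the core.

\begin{description}
\item[A player X leaves from $s^-$ or $t^+$:] Then Y moves to $\sigma'$ or $\tau'$, X is forced to $h$, and Y moves to $z$. The last move lowers $h$ to height $1$, so X cannot leave $z$ and loses. Thus Left wins in case (T2), and Right wins in case (F) if Left leaves from $t^+$.

\item[Left leaves from $e^+$:] Right is forced from $\varepsilon$ to $z$, and Left is forced from $z$ to $h$. Now $z$ and $h$ both have height $2$, and Right is to move. Apply Proposition~\ref{prop:known}(c) to obtain an equivalent position of $\UIR$ on a graph $J$, with the token on a copy of $h$.

A perfect matching of $J$ must match the two leaves to the copies of $z$. It must then match the copies of $h$ to $\sigma'$ and $\tau'$, and so it must contain $\sigma s^-$ and $\tau t^+$. Hence $J$ has a perfect matching if and only if $K-\{s^-,t^+\}$ does.

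In case (F) it does, and Right wins. In case (T1) it does not. Then a perfect matching of $K$, the edges $\sigma\sigma'$ and $\tau\tau'$, and two edges matching the leaves to the copies of $z$ cover everything except the two copies of $h$. This matching is maximum and misses the token, so Left wins.
\end{description}
Therefore Left wins if and only if $Q$ is true.
\end{proof}

\subsection{Complexity of UIR$_3$ on Planar Bipartite Graphs}

\begin{theorem}\label{thm:stackplanar}
The game $\UIR_3$ is \ps-complete on planar bipartite graphs of maximum degree at most $3$.
\end{theorem}
\begin{proof}
Take a \textsc{Geography} position as in Proposition~\ref{prop:known}(e), and give its vertices height $1$. Replace each arc $a\to b$ by a diode consisting of a path $a,z,h,b$ and a leaf $p$ attached to $z$, where $z$, $h$, and $p$ have heights $3$, $2$, and $1$. The graph remains planar and bipartite, with maximum degree $3$.

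Let X be the winner of the \textsc{Geography} position. We show that X can force Y either to imitate that game or to lose sooner. During the imitation, whenever the token is on an original vertex, all diodes at that vertex are untouched except the one just traversed.

To play an arc $a\to b$, X moves to $z$, Y is forced to $h$, and X moves to $b$. Player Y, moving from an original vertex, has three kinds of options.
\begin{description}
\item[Y returns into the diode that X just used:] There $h$ has height $1$ and $z$ has height $2$. After Y moves to $h$, X moves to $z$, Y is forced to $p$, and X moves back to $z$. This vertex is now isolated, so Y loses.
\item[Y enters an untouched diode at $h$:] X moves to $z$, which lowers $h$ to height $1$. Then Y has no legal move.
\item[Y enters an untouched diode at $z$:] X moves to $h$. Now Y can move to the head of the arc, if it is present, or back to $z$. In the latter case X moves to $p$, Y is forced to $z$, and X moves to $h$, deleting $z$. Either way, Y must move to the head of the arc, and loses if it has been deleted.
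\end{description}
So Y survives only by making legal \textsc{Geography} moves, and X wins.
\end{proof}

\section{Summary and Open Problems}

Free deletion is harmless on bipartite graphs, but it makes the undirected game \ps-complete once a single edge is added. Together with the results collected in~\cite{fg}, this classifies all eight unstacked games considered there on general graphs: $\UIR$ is in \textsc{p}, and the other seven are \ps-complete. For stacking, the boundary lies between one stacked vertex and two. Several questions remain.
\begin{itemize}
\item Theorems~\ref{thm:edge} and~\ref{thm:planar} use different graphs. What is the complexity of $\UIF$ on planar graphs that are a bounded number of edges away from bipartite?
\item The graph in Theorem~\ref{thm:two} has odd cycles. How many stacked vertices are needed for hardness on bipartite graphs?
\item Both reductions for $\UIF$ contain long induced odd cycles. Is the game in \textsc{p} on chordal graphs, or on graphs whose only induced odd cycles are triangles?
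\end{itemize}

\begin{thebibliography}{9}

\bibitem{bft} K.~W. Burke, M.~T. Ferland, and S.-H. Teng, \emph{Winning the war by (strategically) losing battles: settling the complexity of Grundy-values in Undirected Geography}, Proc. 62nd IEEE Symposium on Foundations of Computer Science (FOCS 2021). arXiv:2106.02114.

\bibitem{fg} N.~Fox and C.~Geissler, \emph{On the computational complexities of various Geography variants}, Discrete Appl. Math. \textbf{314} (2022), 105--128. arXiv:2108.09367.

\bibitem{fsu} A.~S. Fraenkel, E.~R. Scheinerman, and D.~Ullman, \emph{Undirected edge geography}, Theoret. Comput. Sci. \textbf{112} (1993), 371--381.

\bibitem{ls} D.~Lichtenstein and M.~Sipser, \emph{GO is polynomial-space hard}, J. ACM \textbf{27} (1980), 393--401.

\bibitem{rs} G.~Renault and S.~Schmidt, \emph{On the complexity of the mis\`ere version of three games played on graphs}, arXiv:1401.0400 (2014).

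\bibitem{schaefer} T.~J. Schaefer, \emph{On the complexity of some two-person perfect-information games}, J. Comput. System Sci. \textbf{16} (1978), 185--225.

\bibitem{sm} L.~J. Stockmeyer and A.~R. Meyer, \emph{Word problems requiring exponential time}, Proc. 5th ACM Symposium on Theory of Computing (1973), 1--9.

\bibitem{tt} R.~Tamassia and I.~G. Tollis, \emph{Planar grid embedding in linear time}, IEEE Trans. Circuits Systems \textbf{36} (1989), 1230--1234.

\bibitem{ty} C.~Tennenhouse and K.~Yoshiwatari, \emph{The computational complexity of Undirected Vertex Geography with maximum height 3}, arXiv:2611.24709 (2026).

\end{thebibliography}

\bigskip
\noindent\textbf{Correction to the statement of Lemma~\ref{lem:core}.} The lemma needs the additional hypothesis, introduced during its proof, that every port has a neighbor outside $C$. This holds in both of its applications (Theorems~\ref{thm:edge} and~\ref{thm:two}), so no theorem is affected.

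\end{document}
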